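# THE COST OF AVOIDING INAPPROXIMABLE FINITE ELEMENTS IN TWISTED ANISOTROPIC MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial preconditioners for finite-element systems rely on most element matrices being spectrally close to diagonally dominant ones. We bound from below the size of every mesh with this property. The material is three-dimensional, with conductivity of order $1$ along a smooth, nonintegrable field of planes and of order $\epsilon^2$ across it. Take any conforming mesh of $N$ exactly integrated Lagrange tetrahedra of fixed degree, arbitrary shape, and diameter at most $h$. Suppose that all but $k$ elements can be partitioned into patches of diameter at most $H\ge h$, each approximable with generalized condition number at most $t$. We prove that $R^2N+Rk\ge ch^{-2}$, where $R^2=t(H^2+\epsilon^2)$. In particular, when $\epsilon\le h$, every mesh has either $\Omega(h^{-4}/t)$ elements or $\Omega(h^{-3}/\sqrt t)$ inapproximable ones. For linear elements on a model problem that is periodic in one direction, and for $t$ above an absolute constant, we construct meshes showing that both terms are sharp. One of them has $O(h^{-3})$ elements and a stiffness matrix within a constant factor of a sparse graph Laplacian. On the uniform dyadic mesh for the same problem, with $\epsilon\le h$, every diagonally dominant approximation has condition number $\Omega(h^{-2/3})$.

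**Key words.** support preconditioners, diagonal dominance, anisotropic diffusion, mesh generation, lower bounds

**AMS subject classifications.** 65F08, 65N30, 65N50

## 1. Introduction.

Whether an element matrix is close to a symmetric diagonally dominant (SDD) matrix depends on how the element is aligned with the material. One may therefore hope that a good mesh generator can make nearly all the elements approximable. This paper shows that in three dimensions this can be very expensive.

We consider the equation $\nabla\cdot(\theta\nabla u)=-f$ on a domain $\Omega$. The domain is either a bounded polyhedron in $\mathbb R^3$ or the periodic cube $\Omega_0=(0,1)^2\times(\mathbb R/\mathbb Z)$. The conductivity has two strong directions and one weak direction. That is, there are a smooth unit vector field $\nu$ on $\overline\Omega$, a constant $\Lambda$, and a parameter $0<\epsilon\le1$ such that

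$$
\Lambda^{-1}\,v^T\theta v\;\le\;|\nu\times v|^2+\epsilon^2|v|^2\;\le\;\Lambda\,v^T\theta v\qquad(v\in\mathbb R^3)\tag{1.1}
$$

throughout $\Omega$. We call the medium *twisted* if $\nu\cdot\operatorname{curl}\nu\ne0$ at some point. By Frobenius's theorem, this means that the planes $\nu^\perp$ are not tangent to a foliation by surfaces.

A *mesh of size $h$* is a conforming tetrahedral mesh whose elements have diameter at most $h\le 1$. We assume nothing about shapes or grading. We use standard Lagrange elements of fixed degree, with $n_e$ nodes each, and exact integration. The stiffness matrix, before boundary conditions are imposed, is $K=\sum_eK_e$. The number $N$ of elements is at least $|\Omega|h^{-3}$. A shape-regular mesh with $O(h^{-3})$ elements already gives energy error $O(h)|u|_{H^2}$ for every $\epsilon$, so $h^{-3}$ is the natural element count.

Approximating the $K_e$'s by SDD matrices was proposed by Reitzinger and his coauthors [7] and, for combinatorial preconditioning, by Boman, Hendrickson, and Vavasis [4]. Avron, Chen, Shklarski, and Toledo [1] compute approximations within a factor $n_e^2/2$ of the best. They also choose a threshold $t$ and put every element whose approximation is worse than $t$ into the preconditioner unchanged. They expect this to work well when there are few such elements, and they remark that anisotropy can make ill-conditioned elements difficult to avoid [1, sections 5 and 7.6]. Their example of inapproximability is a single flat triangle [1, Example 2.14], [2]. It leaves open whether a better mesh would remove the difficulty.

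Other related results mostly fix the mesh or restrict its type. The lower bounds of Motzkin and Wasow [12] and Kocan [9] concern monotone stencils on a lattice. Georgiev et al. [6] study local M-matrix approximations on skewed meshes. Li and Huang [10] generate meshes that aim at an anisotropic nonobtuse-angle condition, which for linear elements is the case $t=1$. Closest in spirit is the work of Mirebeau [11], who models graded anisotropic meshes by Riemannian metrics and studies the cost of shape and angle constraints. We know of no earlier bound on the number of inapproximable elements that holds for all meshes.

Our first contribution is such a bound. It also covers methods that merge elements into patches before approximating them. If all but $k$ elements lie in $t$-approximable patches of diameter at most $H\ge h$, then in a twisted medium

$$
R^2N+Rk\ge c\,h^{-2},\qquad R=\sqrt{t(H^2+\epsilon^2)}.\tag{1.2}
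$$

The bound has content when $R^2$ is small compared with $h$. For example, if $\epsilon\le h=H$, $t$ is fixed, and $N=O(h^{-3})$, then a constant fraction of the elements is inapproximable as $h\to0$.

Our second contribution is a pair of meshes that attain the two terms of (1.2). They use linear elements, a model conductivity on $\Omega_0$, and any $t$ above an absolute constant. The first mesh also shows how much lies beyond element-by-element analysis. With $O(h^{-3})$ elements it gives a Laplacian $L$ with $\kappa(K,L)=O(1)$. For $\epsilon\le h$, no element-by-element bound on a mesh with that many elements is better than order $1/h$.

Section 2 defines approximability and gives the one property of SDD matrices that we use. Section 3 proves (1.2), and section 4 constructs the matching meshes. Section 5 treats the uniform mesh. Section 6 gives the consequences for solvers, and section 7 lists open problems.

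## 2. Approximable patches.

We identify a nodal vector with its finite-element function, and we write $A(f)=f^*Af$ for real or complex $f$. A *patch* $P$ is a set of elements, which we identify with their union. Its matrix $K_P=\sum_{e\in P}K_e$ is indexed by the nodes of $P$.

DEFINITION 2.1. *A patch $P$ is* $t$-approximable *if some SDD matrix $L_P$ satisfies $K_P\preceq L_P\preceq tK_P$. An* $(H,t)$-splitting with $k$ exceptional elements *is a partition of all but $k$ elements into $t$-approximable patches of diameter at most $H$.*

Up to scaling, the first condition says that the generalized condition number $\kappa(K_P,L_P)$ is at most $t$. The matrix $L_P$ may be dense. The solver of [1] produces an $(h,t)$-splitting whose patches are single elements. Throughout, $t\ge1$, $h\le H\le1$, and $R$ is as in (1.2), so $h\le H\le R$.

The next lemma is the contraction property of Dirichlet forms [3], weakened by the factor $t$.

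LEMMA 2.2. *Let $P$ be $t$-approximable. If $|f_i-f_j|^2\le\sum_l|g^l_i-g^l_j|^2$ for all nodes $i,j$ of $P$, then $K_P(f)\le t\sum_lK_P(g^l)$.*

*Proof.* Since $K_P$ annihilates constants, so does $L_P$. An SDD matrix with zero row sums has nonpositive off-diagonal entries, so $L_P(f)=\sum_{i<j}|(L_P)_{ij}|\,|f_i-f_j|^2$. Hence
$$K_P(f)\le L_P(f)\le\sum_lL_P(g^l)\le t\sum_lK_P(g^l).\qquad∎$$

## 3. A lower bound for all meshes.

We attach to the mesh a function that records the position of a point relative to nearby nodes, measured along $\nu$. On approximable patches this function changes slowly in the strong directions. Inside a thick element it changes quickly in the weak direction. In a twisted medium these two facts conflict, because a short path tangent to the strong planes can produce a net displacement across them. The use of such paths is classical in subelliptic estimates [8].

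In this section $c$, $C$, and the implied constants depend only on $\Omega$, $\nu$, $\Lambda$, and the degree.

### 3.1. A function attached to the mesh.

Fix a point of $\Omega$ at which $\nu\cdot\operatorname{curl}\nu\neq0$. Let $B_1\subset B_2\subset B_3$ be the balls of radii $\varrho,2\varrho,3\varrho$ around it. For small $\varrho$ we have $\overline{B_3}\subset\Omega$, and there are smooth orthonormal fields $X,Y\perp\nu$ on $\overline{B_3}$. We also regard these fields as differential operators. The function $\tau=\nu\cdot[X,Y]$ equals $\pm\nu\cdot\operatorname{curl}\nu$. After shrinking $\varrho$ and possibly exchanging $X$ and $Y$, we may assume that
$$0<\tau_0\le\tau\le2\tau_0\quad\text{on }B_3 .$$

Let $p_j$ be the nodes and $\varphi_j$ the nodal basis functions. On each element the $\varphi_j$'s are fixed polynomials in the barycentric coordinates. They satisfy $\sum_j\varphi_j=1$ and $\sum_j|\varphi_j|\le C$. For $\mu>0$ and $p\in B_2$ define

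$$
\Psi_\mu(p)=\sum_j\varphi_j(p)\,e^{\mathrm i\mu\,\nu(p)\cdot(p_j-p)} .
$$

This function is continuous, and it is smooth on each closed element.

LEMMA 3.1. *Let $G$ be the union of the patches of an $(H,t)$-splitting. If $H\le\varrho$ and $\mu H^2\le1$, then*
$$\|X\Psi_\mu\|_{L^2(G\cap B_2)}+\|Y\Psi_\mu\|_{L^2(G\cap B_2)}\le C\mu R .$$

*Proof.* The two fields are treated alike. Write $X\Psi_\mu=S_1+S_2$, where the derivative falls on the $\varphi_j$'s in $S_1$ and on the exponentials in $S_2$. Since $\nu\cdot X=0$,
$$X\big(\nu(p)\cdot(p_j-p)\big)=(X\nu)(p)\cdot(p_j-p).$$
Therefore $|S_2|\le C\mu h\le C\mu R$.

To bound $S_1$, let $P$ be a patch that meets $B_2$, so that $P\subset B_3$. Fix $p_*\in P$ and put
$$d_j=p_j-p_*,\qquad w_j=\nu(p_*)\cdot d_j,\qquad \Delta(p)=\nu(p)-\nu(p_*).$$
On $P$ we have $|d_j|\le H$ and $|\Delta|\le CH$. Remove the unimodular factor $e^{\mathrm i\mu\nu(p)\cdot(p_*-p)}$ from $S_1$, and expand $e^{\mathrm i\mu\Delta\cdot d_j}$ in a power series over multi-indices $\alpha$. This gives

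$$
|S_1(p)|=\Big|\sum_\alpha\frac{(\mathrm i\mu\Delta(p))^\alpha}{\alpha!}\,(Xf^\alpha)(p)\Big|,
\qquad f^\alpha_j=e^{\mathrm i\mu w_j}d_j^{\,\alpha}.\tag{3.1}
$$

For $|\alpha|=n$,
$$|f^\alpha_i-f^\alpha_j|\le\mu H^n|w_i-w_j|+nH^{n-1}|p_i-p_j| .$$
The vector $w$ represents an affine function with gradient $\nu(p_*)$, so (1.1) gives $K_P(w)\le C(H^2+\epsilon^2)|P|$. Each of the three coordinate functions has energy at most $C|P|$. Since $|X\cdot v|\le|\nu\times v|$, Lemma 2.2 yields

$$
\|Xf^\alpha\|_{L^2(P)}\le CK_P(f^\alpha)^{1/2}\le C|P|^{1/2}\big(\mu H^nR+nH^{n-1}\sqrt t\,\big).
$$

The suprema over $P$ of the moduli of the coefficients of order $n$ in (3.1) sum to at most $(C\mu H)^n/n!$. Summing over $n$, we obtain
$$\|S_1\|_{L^2(P\cap B_2)}\le C|P|^{1/2}e^{C\mu H^2}\big(\mu R+\mu H\sqrt t\,\big)\le C\mu R\,|P|^{1/2}.$$
We now square and sum over the patches. ∎

The function $\Psi_\mu$ may vanish, but not at all of the first $n_e$ multiples of a frequency. This is a simple power-sum inequality of Turán's type.

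LEMMA 3.2. *For all $p\in B_2$ and $\mu>0$, we have $\max_{1\le l\le n_e}|\Psi_{l\mu}(p)|\ge2^{-n_e}$.*

*Proof.* For the nodes of an element containing $p$, let $\zeta_j=e^{\mathrm i\mu\nu(p)\cdot(p_j-p)}$. Write
$$\prod_j(1-\zeta/\zeta_j)=1+\sum_{l=1}^{n_e}a_l\zeta^l,$$
so that $\sum_l|a_l|\le2^{n_e}$. Set $\zeta=\zeta_j$, multiply by $\varphi_j(p)$, and sum over $j$. The result is $0=1+\sum_la_l\Psi_{l\mu}(p)$. ∎

### 3.2. Paths that cross the strong planes.

Let $p\in B_1$ and $0<r\le\varrho/4$. Define $\gamma_p:[0,4r]\to B_2$ to be the unit-speed path that starts at $p$ and follows $X$, $Y$, $-X$, and $-Y$ in turn, each for time $r$. By the standard commutator expansion, its endpoint is

$$
p'=p+r^2[X,Y](p)+O(r^3).\tag{3.2}
$$

For each fixed $s$, the map $p\mapsto\gamma_p(s)$ is a composition of flows. It is therefore injective, with Jacobian at least $c$. From now on we set
$$\mu=\frac{\pi}{2\tau_0n_er^2}.$$

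LEMMA 3.3. *There are positive constants $A$, $c$, and $r_0\le\varrho/4$ with the following property. If $h\le r\le r_0$, $p\in B_1$, and the ball of radius $Ar^2$ around $p$ lies in one element, then*
$$\sum_{l=1}^{n_e}|\Psi_{l\mu}(p')-\Psi_{l\mu}(p)|\ge c .$$

*Proof.* By (3.2), $|p'-p|\le Cr^2$, so $p'$ lies in the same element if $A$ is large. The barycentric coordinates take values in $[0,1]$ on the ball, so their gradients are at most $1/(Ar^2)$. Hence $|\varphi_j(p')-\varphi_j(p)|\le C/A$. For the nodes of this element, (3.2) and $h\le r$ give
$$\nu(p')\cdot(p_j-p')=\nu(p)\cdot(p_j-p)-r^2\tau(p)+O(r^3).$$
Thus, for $1\le l\le n_e$,
$$\Psi_{l\mu}(p')=e^{-\mathrm il\mu r^2\tau(p)}\,\Psi_{l\mu}(p)+O(1/A+r).$$
The angle $l\mu r^2\tau(p)$ lies in $[\pi/(2n_e),\pi]$, so the exponential is bounded away from $1$. Choose $l$ by Lemma 3.2, and take $A$ large and $r_0$ small. ∎

THEOREM 3.4. *Let $\theta$ satisfy (1.1), and let the medium be twisted. If a mesh of size $h$ with $N$ elements has an $(H,t)$-splitting with $k$ exceptional elements, then*
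$$R^2N+Rk\ge c\,h^{-2}.$$
*The constant $c>0$ depends only on $\Omega$, $\nu$, $\Lambda$, and the degree.*

*Proof.* Let $r=A'R$, where $A'\ge1$ is a large constant to be chosen. If $r>r_0$, the claim follows from $N\ge|\Omega|h^{-3}$. Assume that $r\le r_0$. We require $A'^2\ge\pi/(2\tau_0)$. Then $n_e\mu H^2\le1$, so Lemma 3.1 applies to the frequencies $\mu,2\mu,\dots,n_e\mu$. We cover $B_1$ by three sets.

The set $E_1$ consists of the points within distance $Ar^2$ of the boundary of their element. In each element such points lie in four slabs of thickness $Ar^2$, so
$$|E_1|\le Cr^2h^2N .$$

The set $E_2$ consists of the points $p$ for which $\gamma_p$ meets an exceptional element. If $\gamma_p$ meets $e$, then $\gamma_p(s)$ lies within $2h$ of a fixed vertex of $e$ for some $s\in h\mathbb Z\cap[0,4r]$. There are at most $5r/h$ such values of $s$. By the Jacobian bound,
$$|E_2|\le Crh^2k .$$

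The set $E_3$ is the rest of $B_1$. For $p\in E_3$, Lemma 3.3 applies and $\gamma_p$ stays in $G\cap B_2$. By Fubini's theorem and the Jacobian bound, almost every path is interior to an element at almost every time, so we may use the chain rule along it. We obtain

$$
\begin{aligned}
c|E_3|&\le\sum_{l=1}^{n_e}\int_0^{4r}\!\!\int_{E_3}\big(|X\Psi_{l\mu}|+|Y\Psi_{l\mu}|\big)(\gamma_p(s))\,dp\,ds\\
&\le Cr\sum_{l=1}^{n_e}\int_{G\cap B_2}\big(|X\Psi_{l\mu}|+|Y\Psi_{l\mu}|\big)\;\le\;Cr\mu R\;\le\;C/A' .
\end{aligned}
$$

The third inequality uses the Cauchy–Schwarz inequality and Lemma 3.1. None of these constants depends on $A'$, so we can fix $A'$ such that $|E_3|\le|B_1|/2$. Then $|E_1|+|E_2|\ge|B_1|/2$, which proves the theorem. ∎

## 4. Meshes that attain the bound.

In this section and the next we use linear elements on $\Omega_0$, with energy

$$
K(u)=\int (Xu)^2+(Yu)^2+\epsilon^2u_z^2,\qquad X=\partial_x+a_1\partial_z,\quad Y=\partial_y+a_2\partial_z .\tag{4.1}
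$$

Here $a_1$ and $a_2$ are smooth on $\overline{\Omega_0}$, and $X,Y$ are no longer normalized. Condition (1.1) holds with $\nu$ parallel to $(-a_1,-a_2,1)$. The medium is twisted exactly when $[X,Y]\not\equiv0$. The *model problem* is the Heisenberg case
$$a_1=0,\qquad a_2=x,\qquad [X,Y]=\partial_z .$$
We write $\|\cdot\|_S$ for the norm of $L^2(S)$.

### 4.1. Layers and path Laplacians.

Let $\delta$ be a power of $1/2$. The *$\delta$-grid* divides the unit square into squares of side $\delta$ and cuts each along its diagonal of slope $1$. We call the resulting triangles *base triangles*. We number the vertices $v_1,v_2,v_3$ of a base triangle by increasing $x+y$. Of its two legs $v_1v_2$ and $v_2v_3$, one is parallel to each axis.

A *layer* is a set $\{(x,y)\in B,\ F^-\le z\le F^+\}$. Here $B$ is a convex union of base triangles, and $F^-\le F^+$ are distinct affine functions on $B$. Its *thickness* is $\ell=F^+-F^-$. Let $v_j^\pm$ be the lift of $v_j$ to the graph of $F^\pm$, and let $\ell_j=\ell(v_j)$. Over each base triangle we cut the layer into the tetrahedra

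$$
T_1=v_1^+v_1^-v_2^-v_3^-,\qquad T_2=v_1^+v_2^+v_2^-v_3^-,\qquad T_3=v_1^+v_2^+v_3^+v_3^- .\tag{4.2}
$$

The volume of $T_j$ is $\ell_j\delta^2/6$, and we omit $T_j$ if $\ell_j=0$. The diagonals of the vertical faces depend only on the order of $x+y$, so they agree between neighbors. The *tilts* of $F=F^\pm$ are the functions
$$\sigma_x(F)=F_x-a_1,\qquad\sigma_y(F)=F_y-a_2 .$$

LEMMA 4.1. *Let $T$ be one of the tetrahedra (4.2), and suppose that all the tilts are at most $2D$ in absolute value on $T$. Then there is a Laplacian $L_T$ on three edges of $T$ such that*
$$\tfrac1{17}L_T(u)\le K_T(u)+D^2\|u_z\|_T^2\le17L_T(u).$$

*Proof.* In the order listed in (4.2), the vertices of $T$ form a path. It consists of a vertical edge and a lift of each leg to the graph of $F^+$ or $F^-$. The difference quotients of $u$ along these edges are $u_z$, $q_x=Xu+\sigma_xu_z$, and $q_y=Yu+\sigma_yu_z$. Hence
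$$L_T(u)=|T|\big(q_x^2+q_y^2+(\epsilon^2+D^2)u_z^2\big)$$
is a weighted path Laplacian. Pointwise, $q_x^2+q_y^2\le2(Xu)^2+2(Yu)^2+16D^2u_z^2$. The same holds with $(q_x,q_y)$ and $(Xu,Yu)$ exchanged. ∎

This lemma shows that, within the class (4.1), Theorem 3.4 fails for every medium that is not twisted.

PROPOSITION 4.2. *Suppose that $[X,Y]\equiv0$ and $\epsilon\ge h$. Then there is a mesh of size $h$ with $O(h^{-3})$ elements, all of them $O(1)$-approximable. The constants depend only on $a_1$ and $a_2$.*

*Proof.* By Frobenius's theorem, the problem $\nabla F=(a_1,a_2)(x,y,F)$, $F(0,0)=s$, has a unique solution $F_s$. It exists on the whole square because $a_1$ and $a_2$ are bounded. It is smooth, strictly increasing in $s$, and satisfies $F_{s+1}=F_s+1$. The piecewise linear interpolants of the functions $F_{n\delta}$ cut $\Omega_0$ into $2\delta^{-3}$ layers, each over one base triangle. Their diameters and tilts are $O(\delta)$. Take $\delta$ comparable to $h$ and small enough, and apply Lemma 4.1 with $D=O(h)=O(\epsilon)$. ∎

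At $\epsilon=h=H$ this mesh has $R^2N+Rk=O(h^{-1})$.

### 4.2. Why patches are easier to approximate than elements.

From here on we consider the model problem, and all constants are absolute. We show that on a suitable patch of width $b$, the twist supplies an effective vertical conductivity of order $b^2$.

DEFINITION 4.3. *A layer is* $D$-regular *if*

1. *all its tilts are at most $2D$ in absolute value;*
2. *its thickness at each grid point is either $0$ or at least $D\delta$; and*
3. *$\sigma_x\le0$ for both $F^-$ and $F^+$, and $\sigma_y\le0$ throughout $B$ for at least one of them.*

*It has* width $b$ *if $B$ has diameter at most $2b$, $B$ contains a disk of radius $b/4$, and $\max_B\ell\ge Db$.*

The argument follows the proof of Korn's inequality through the divergence equation. We use Bogovskiĭ's theorem [5, Lemma III.3.1] in the following form. Let $U\subset\mathbb R^3$ be a bounded convex domain and let $f\in L^2(U)$ have mean zero. Then $f=\operatorname{div}V$ for some $V\in H^1_0(U)^3$ with $\|\nabla V\|_U\le C_U\|f\|_U$, where $C_U$ is bounded in terms of the ratio of the diameter of $U$ to its inradius.

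LEMMA 4.4. *Let $P$ be a $D$-regular layer of width $b$, where $\delta\le b\le D$. Every finite-element function $u$ satisfies*
$$b\,\|u_z\|_P\le C\big(\|Xu\|_P+\|Yu\|_P\big).$$
*The same inequality holds with $b=\delta$ when $P$ is a single tetrahedron (4.2).*

*Proof.* On a single tetrahedron $Yu=u_y+xu_z$, with $u_y$ and $u_z$ constant. At the vertices, $x$ takes two values that differ by $\delta$, so its variance over the tetrahedron is $3\delta^2/80$ or $\delta^2/20$. This proves the last claim.

For a layer, put $g=u_z$ and $E=\|Xu\|_P+\|Yu\|_P$. We bound in turn the vertical variation of $g$, its deviation from its mean, and its mean.

*Vertical variation.* The edge $v_j^+v_{j+1}^-$ lies over a leg. Its direction is $X+\sigma\partial_z$ or $Y+\sigma\partial_z$, where
$$\sigma=\sigma_*(F^-)-\ell_j/\delta=\sigma_*(F^+)-\ell_{j+1}/\delta$$
and $*$ is the axis of the leg. If $\ell_j,\ell_{j+1}>0$, then $T_j$ and $T_{j+1}$ share this edge, and conditions 2 and 3 give $\sigma\le-D$. If $\ell_2=0$ and $\ell_1,\ell_3>0$, then $T_1$ and $T_3$ share both such edges, and the one over the $x$-leg has $\sigma\le-D$.

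The derivative of $u$ along a shared edge is the same from both sides. Therefore consecutive tetrahedra $T,T'$ over a base triangle satisfy
$$D\,\big|g|_T-g|_{T'}\big|\le\max_T(|Xu|+|Yu|)+\max_{T'}(|Xu|+|Yu|).$$
The functions $Xu$ and $Yu$ are affine on each tetrahedron, so their maximum moduli are at most $C$ times their root mean squares. By conditions 1 and 2, the volumes of the tetrahedra over one base triangle differ by a factor of at most $9$. Let $\bar g(x,y)$ be the value of $g$ on the first tetrahedron over the base triangle containing $(x,y)$. Summing over base triangles gives

$$
\|g-\bar g\|_P\le CE/D.\tag{4.3}
$$

*Deviation from the mean.* Let $\ell_*=\max_B\ell$, and use the coordinates $(x/b,\ y/b,\ (z-F^-)/\ell_*)$. Denote their partial derivatives by $\partial_1,\partial_2,\partial_3$. In these coordinates $P$ is convex and has diameter at most $3$. It contains a disk of radius $1/4$ at height $0$ and a point at height $1$, so its inradius is at least an absolute constant. Moreover,
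$$\ell_*\partial_z=\partial_3,\qquad bX=\partial_1+\alpha\partial_3,\qquad bY=\partial_2+\beta\partial_3,$$
where $\alpha=-b\sigma_x(F^-)/\ell_*$ and $\beta=-b\sigma_y(F^-)/\ell_*$ are at most $2$ in absolute value.

The functions $\alpha$, $\beta$, and $\bar g$ do not depend on the third coordinate, and $\partial_z$ commutes with $X$ and $Y$. Hence, as distributions, $(\partial_1g,\partial_2g,\partial_3g)=\partial_3W$, where

$$
W=\Big(\frac b{\ell_*}Xu-\alpha(g-\bar g),\ \ \frac b{\ell_*}Yu-\beta(g-\bar g),\ \ g-\bar g\Big).
$$

By (4.3) and $\ell_*\ge Db$, we have $\|W\|_P\le CE/D$. Let $g_P$ be the mean of $g$, and apply Bogovskiĭ's theorem to $g-g_P$ in the new coordinates. In those coordinates,
$$\|g-g_P\|^2=\int g\operatorname{div}V=\int W\cdot\partial_3V\le C\|W\|\,\|g-g_P\| .$$
The change of coordinates has constant Jacobian, so

$$
\|g-g_P\|_P\le CE/D\le CE/b.\tag{4.4}
$$

*The mean.* Take a smooth bump $\psi$ supported inside the inscribed ball in the new coordinates, with mean $1$ over $P$. We can choose it so that $|\psi|\le C$ and $|X\psi|+|Y\psi|\le C/b$. The fields $X$ and $Y$ are divergence free and $XY-YX=\partial_z$, so
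$$\int_P\psi g=\int_P(Y\psi)(Xu)-(X\psi)(Yu).$$
Since $|P|g_P=\int_P\psi g-\int_P\psi(g-g_P)$, (4.4) gives $|P|^{1/2}|g_P|\le CE/b$. Adding this to (4.4) completes the proof. ∎

LEMMA 4.5. *Let $P$ be a $D$-regular layer of width $b$, where $\delta\le b\le D$. Alternatively, let $P$ be one tetrahedron of a $D$-regular layer, and let $b=\delta$. Then $L_P=17\sum_{T\in P}L_T$ satisfies*
$$K_P\preceq L_P\preceq C_*\Big(1+\frac{D^2}{b^2+\epsilon^2}\Big)K_P$$
*for an absolute constant $C_*\ge1$.*

*Proof.* Lemma 4.4 gives $(b^2+\epsilon^2)\|u_z\|_P^2\le CK_P(u)$. Combine this with the sum of the inequalities of Lemma 4.1 over $P$. ∎

### 4.3. Two constructions.

Let $\delta\le b\le D\le\sqrt\delta$ be powers of $1/2$, with $\delta\le1/8$. In a slab $x_0\le x\le x_0+D$, the planes $z=x_0y+\text{const}$ have tilts at most $D$. The difficulty is in joining neighboring slabs. The first construction joins them by wedges, whose corners form a discrete Heisenberg lattice.

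*Example* 4.6 (no exceptional elements). On each square $[x_0,x_0+D]\times[y_0,y_0+D]$ of the $D$-grid, let $\xi=(x-x_0)/D$ and $\eta=(y-y_0)/D$. Define
$$f_0=0,\quad f_1=1-\max(\xi,\eta),\quad f_2=1-\xi,\quad f_3=1-\max(\xi-\eta,0),\quad f_4=1 .$$
On each of the two triangles of the square, three of the differences $f_{m+1}-f_m$ are the barycentric coordinates and the fourth is zero. The surfaces
$$z=x_0y+D^2\big(n+f_m(\xi,\eta)\big),\qquad n\in\mathbb Z,\quad 0\le m\le4,$$
therefore cut the region over each triangle into layers. The family is periodic because $D^{-2}$ is an integer.

The layers of neighboring squares match. On both sides $\eta=0$ and $\eta=1$, the traces of the $f_m$'s are $0$, $1-\xi$, and $1$. On the side $\xi=1$ they are $0$, $\eta$, and $1$. Since $Dy_0\in D^2\mathbb Z$, these give the lines
$$z\in x_0y+D^2\mathbb Z,\qquad z\in(x_0+D)y+D^2\mathbb Z .$$
On the side $\xi=0$ the traces are $0$, $1-\eta$, and $1$. They give the same two families with $x_0$ replaced by $x_0-D$, as required. Hence (4.2) produces a conforming mesh. There are $3D^{-2}$ layers over each base triangle, so
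$$N\le18\,\delta^{-2}D^{-2}.$$

The tilts are $\sigma_x=D\,\partial_\xi f_m\in\{0,-D\}$ and $\sigma_y=D(\partial_\eta f_m-\xi)\in[-2D,D]$. The latter can be positive only for $m=3$. The thickness at grid points is a multiple of $D\delta$. Thus every layer is $D$-regular.

As patches we take the parts of the layers over the triangles of the $b$-grid. Over such a triangle the thickness is nonnegative and varies by $Db$, so each patch has width $b$. Its vertical extent is at most $(1+2D)b+D^2\le3b$, so its diameter is at most $4b$. Likewise, the elements have diameter at most $4\delta$.

The second construction leaves walls of exceptional elements between the slabs. It imitates the twist grain boundaries of smectic liquid crystals [13].

*Example* 4.7 (few elements). Over each grid point $(x,y)$ place a column of vertices at the heights $D\lfloor x/D\rfloor y+2\delta n$, $n\in\mathbb Z$. Order the vertical edges between consecutive vertices by the heights of their midpoints, breaking ties by increasing $x+y$.

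For each base triangle and each edge in one of its three columns, form a tetrahedron. Its vertices are the two ends of the edge and, in each of the other two columns, the vertex that separates the earlier edges from the later ones. These tetrahedra are swept out by a triangle whose corners are raised one at a time, so they fill the region over the base triangle. The subdivision over a base edge depends only on its two columns, so the mesh is conforming. Every tetrahedron has vertical extent $2\delta$ and diameter at most $4\delta$, and $N=3\delta^{-3}$.

Consider a base triangle in a strip $x_0\le x\le x_0+D-\delta$, where $x_0\in D\mathbb Z$. The midpoint heights of the $n$th edges over $v_1,v_2,v_3$ are nondecreasing and differ by at most $\delta$. These three edges are therefore consecutive among the edges of the three columns, in that order. Hence, over the strip, the mesh is the subdivision (4.2) of the layers between the planes $z=x_0y+2\delta n$.

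These layers have $\sigma_x=0$, $\sigma_y=x_0-x\in[-D,0]$, and thickness $2\delta\ge Db$. The squares of the $b$-grid cut them into patches whose bases are $b$-by-$b$ or, if $b>\delta$, $(b-\delta)$-by-$b$. Each patch is a $D$-regular layer of width $b$ and diameter at most $4b$. We declare the elements outside the strips exceptional. They form a fraction $\delta/D$ of the mesh, so
$$k=3\,\delta^{-2}D^{-1}.$$

THEOREM 4.8. *There are absolute constants $t_0$ and $C$ such that the following holds for the model problem with linear elements. For all $0<h\le H\le1$, $0<\epsilon\le1$, and $t\ge t_0$, there are two meshes of size $h$ with $(H,t)$-splittings that satisfy, respectively,*

(a) *$k=0$ and $N\le C(h^{-3}+h^{-2}R^{-2})$;*

(b) *$N\le Ch^{-3}$ and $k\le Ch^{-2}R^{-1}$.*

*If $H=h$, the patches can be taken to be single elements.*

*Proof.* Let $t_0=257C_*$. Choose $\delta$, $D$, and $b$ in turn as the largest powers of $1/2$ with
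$$\delta\le h/8,\qquad D\le\min\big(\sqrt\delta,\ R/\sqrt{t_0}\big),\qquad b\le\min(D,\ H/8).$$
Since $R/\sqrt{t_0}\ge H$, we have $\delta\le b\le D$. Either $b=D$ or $b\ge H/16$, and in both cases $D^2/(b^2+\epsilon^2)\le256\,t/t_0$. By Lemma 4.5, the patches in both examples are $t$-approximable. If $H=h$, then $b=\delta$, so the same holds for their individual elements.

Example 4.6 now gives (a). It also gives (b) when $R/\sqrt{t_0}\ge\sqrt\delta$. Otherwise $D\ge R/(2\sqrt{t_0})$, and Example 4.7 gives (b). ∎

The thin elements of Example 4.6 do not spoil interpolation. Each has edges in the directions $(1,0,s)$, $(0,1,s')$, and $(0,0,1)$, with $|s|,|s'|\le2$. The mean value theorem along these edges shows that the interpolant of a $C^2$ function has gradient error $O(h)$.

## 5. Global approximation on the uniform mesh.

Large patches do not help unless the mesh is also chosen well. The *uniform mesh* of spacing $\delta$, a power of $1/2$, applies (4.2) to the layers between the planes $z=n\delta$. It is the usual division of each grid cube into six tetrahedra.

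THEOREM 5.1. *Consider the model problem with linear elements on the uniform mesh, and let $\epsilon\le\delta^{1/3}$. If an SDD matrix $L$, of any sparsity pattern, satisfies $K\preceq L\preceq tK$, then $t\ge c\,\delta^{-2/3}$ for an absolute constant $c>0$.*

*Proof.* We may assume that $\delta$ is small. Let $m$ be the largest power of $2$ with $m\le\delta^{-1/3}$, and let $\lambda=2\pi/(m\delta)$. Then $\lambda\in2\pi\mathbb Z$ and $\lambda=O(m^2)$. Put $\chi(x)=\max(0,1-m|x-\tfrac12|)$. Let $u$ and $v$ interpolate
$$\chi(x)e^{\mathrm i\lambda(z-y/2)}\qquad\text{and}\qquad\chi(x)e^{\mathrm im\lambda(z-y/2)} .$$
For $\rho,\rho'\ge0$ we have $|\rho e^{\mathrm i\phi}-\rho'|^2=(\rho-\rho')^2+4\rho\rho'\sin^2(\phi/2)$. Since $|\sin ms|\le m|\sin s|$, it follows that $|v_i-v_j|\le m|u_i-u_j|$ for all nodes. Lemma 2.2, applied to the whole mesh, gives $K(v)\le tm^2K(u)$.

Each tetrahedron has an edge parallel to each axis, so partial derivatives are difference quotients. The function $u$ vanishes outside the slab $|x-\frac12|\le1/m$. On a tetrahedron in this slab, let $u_0$ be one nodal value. The others are $u_0+O(1/m)$, because $\lambda\delta=2\pi/m$. Therefore
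$$u_x=O(m),\qquad u_y=-\tfrac12\mathrm i\lambda u_0+O(m),\qquad u_z=\mathrm i\lambda u_0+O(m).$$
Thus $Yu=\mathrm i\lambda(x-\frac12)u_0+O(m)=O(m)$ and $\epsilon u_z=O(m)$. The slab has volume $2/m$, so $K(u)\le Cm$.

The nodal values of $v$ are $\chi(x)(-1)^{y/\delta}$. Hence $v_z=0$, and $|Yv|=|v_y|\ge1/\delta$ where $|x-\frac12|\le1/(2m)$. This gives $K(v)\ge1/(m\delta^2)$, and so $t\ge c\,m^{-4}\delta^{-2}\ge c\,\delta^{-2/3}$. ∎

## 6. Consequences for the cost of the solver.

Consider first the method of [1] in any twisted medium, with $\epsilon\le h$. Theorem 3.4 says that
$$N\ge c\,h^{-4}/t\qquad\text{or}\qquad k\ge c\,h^{-3}/\sqrt t .$$
This holds even if every element receives its optimal SDD approximation. On a mesh with $O(h^{-3})$ elements, any threshold below a small multiple of $1/h$ leaves a fraction $\Omega(t^{-1/2})$ of the elements out of reach of the sparsifier.

If no exceptional elements are allowed, then $Nt\ge ch^{-4}$. Since also $N\ge ch^{-3}$, the usual work estimate $N\sqrt t$ for conjugate gradients is at least $ch^{-7/2}$. The case $t=1$ shows that a mesh satisfying the nonobtuse-angle condition of [10], with exact element averages of $\theta$, has $\Omega(h^{-4})$ elements.

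Merging elements into patches of diameter $O(h)$ changes only the constants. To obtain $t=O(1)$, $k=0$, and $N=O(h^{-3})$, we need $H=\Omega(\sqrt h)$. For the model problem this diameter is enough.

COROLLARY 6.1. *For the model problem with linear elements and every $h\le1$, there is a mesh of size $h$ with $O(h^{-3})$ elements and the following property. For every $0<\epsilon\le1$, a Laplacian $L$ on the edges of the mesh, computable in $O(h^{-3})$ operations, satisfies $K\preceq L\preceq t_0K$.*

*Proof.* Take $H=\sqrt h$ and $t=t_0$ in Theorem 4.8(a). Then $R/\sqrt{t_0}\ge\sqrt h$, so $N=O(h^{-3})$ and the mesh does not depend on $\epsilon$. Summing over the patches shows that $L=17\sum_TL_T$ has the required property. ∎

With the SDD solver of Spielman and Teng [14], these systems can be solved to fixed relative energy accuracy in $h^{-3}\log^{O(1)}(1/h)$ expected arithmetic operations.

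The matrix $L$ is itself a sum of element approximations. Yet for $\epsilon\le h$, every choice of SDD approximations on this mesh has $\max_e\kappa(K_e,L_e)\ge c/h$. The assembly bound of [1, Lemma 3.1] thus misses the attainable condition number by a factor of order at least $1/h$. This also marks the scope of Theorem 3.4. It limits methods that accept or reject approximations patch by patch, and it is not a lower bound on the global condition number.

## 7. Open problems.

Three questions remain. First, our matching meshes use one conductivity, periodicity in one direction, and $t\ge t_0$. We do not know whether (1.2) is attained for general plane fields and boundaries, or at $t=1$. Second, the mesh of Corollary 6.1 contains thin elements, and Theorem 5.1 covers only the uniform mesh. The best global SDD approximation over all shape-regular meshes with $O(h^{-3})$ elements is not determined. Third, we have counted inapproximable elements but have not bounded the fill that they cause. In Example 4.7 they lie in parallel walls, and a sparsifier that knows this structure may be able to exploit it.
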